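\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\hk}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}

\title{Statistical-to-computational gaps for synchronization problems\\ over compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian synchronization over a compact group, spectral methods and approximate message passing begin to work at signal-to-noise ratio $\lambda=1$. Perry, Wein, Bandeira and Moitra found numerically that this is also the statistical threshold for some groups and frequencies, while others have a gap. We locate the dividing line, outside of bounded dimension, for all compact groups and any number of frequencies. A problem whose frequencies have dimension at least $250$ is gap-free if and only if the group acts on them as a product of independent classical groups, up to determinants. We also compute the size of the gap. As the dimensions grow, the squared statistical threshold is given, uniformly over all problems, by a ratio of parameters to observed coordinates, and its only limiting values are $1,\frac12,\frac13,\dots$ and $0$. For the classical groups we settle every dimension: $O(m)$, $U(m)$ and $Sp(m)$ are always gap-free, while $SO(m)$ and $SU(m)$ are gap-free exactly when $m\ne3$. In particular, synchronization of three-dimensional rotations has a gap already with one frequency, contrary to the original numerical prediction.
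\end{abstract}

\section{Introduction}

A low-rank signal hidden in a noisy matrix becomes visible to principal component analysis (PCA) at a sharp signal-to-noise ratio. For some kinds of signal nothing can be learned below this point. For others exhaustive search succeeds earlier, and no efficient method is known to match it. Which case occurs is usually decided one model at a time, by plotting a free energy.

\emph{Synchronization problems} are a natural family in which to look for a general rule. One is asked to estimate elements $g_1,\dots,g_n$ of a compact group $G$ from noisy measurements of the ratios $g_ug_v^{-1}$. Examples include community detection ($\ZZ/2$), phase estimation ($U(1)$) \cite{singer}, and the orientation problem of cryo-electron microscopy ($SO(3)$) \cite{ss}. Perry, Wein, Bandeira and Moitra \cite{amp} studied a Gaussian model in which the ratios are observed through a list of irreducible representations, or `frequencies', and derived an approximate message passing (AMP) algorithm for it. By their analysis, AMP has the same threshold $\lambda=1$ as PCA for every group. They say that a problem has a \emph{gap} if recovery is statistically possible at some $\lambda<1$. Their paper closes with a numerical survey, which reports for instance that with the first $K$ frequencies, $U(1)$ has a gap exactly when $K\ge3$ and $SO(3)$ exactly when $K\ge2$.

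Rigorous results have concerned particular families. There is no gap for $\ZZ/2$ \cite{dam} or for $U(1)$ with one frequency, and there is a gap for a finite group of order at least $11$ with all its frequencies \cite{contig}. Yang, Wee and Fan \cite{ywf} proved a replica formula for the mutual information over every compact group, as a maximum over tuples of matrices. They determined when the origin is a local maximum, and they solved the global problem for $U(1)$ with one frequency. The existence of a gap is a question about the global maximum. What property of the group decides it?

In this paper we answer this question outside of bounded dimension. A gap turns out to be the rule, and the exceptions are the classical groups.
\begin{itemize}
\item In a gap-free problem, every frequency of dimension at least $250$ is the standard representation of a classical group, and different frequencies see independent copies of these groups. Conversely, such frequencies never create a gap (Theorem~\ref{thm:class}).
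\item When all frequencies have large dimension, the statistical threshold $\lambda_*$ is found by counting parameters:
$$\lambda_*^2=\min_{A}\ \frac{2\dim G_A}{N_A}+o(1).$$
Here $A$ ranges over sets of frequencies, $G_A$ is the image of $G$ on $A$, and $N_A$ is the number of real coordinates observed on $A$ per pair. The minimum is always close to $0$ or to the reciprocal of an integer (Theorem~\ref{thm:formula}).
\item Among the classical groups of all dimensions, exactly two have a gap: $SO(3)$ and $SU(3)$ (Theorem~\ref{thm:classical}). In fact every synchronization problem over $SO(3)$ has a gap, which corrects the prediction quoted above.
\end{itemize}

Our starting point is the formula of \cite{ywf}. We reduce it to one scalar per frequency, the form predicted in \cite{amp}, using a device borrowed from spatial coupling (see e.g.\ \cite{yjnp}). We then bound the information in the resulting Gaussian channel in three ways. The third-moment test is a multivariate form of a criterion of Lesieur, Krzakala and Zdeborov\'a \cite{lkz}. The lower bound compares the channel output with a Gaussian in $\chi^2$-divergence, as in Wu and Verd\'u \cite{wv}. The upper bound is a covering argument based on the structure of compact linear groups. Classical groups play a similar exceptional role in the theory of Sidon sets \cite{cm}, and Breuillard and Pisier \cite{bp} used Jordan's theorem in that setting. That theory works up to multiplicative constants, whereas the existence of a gap depends on the exact constant.

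Our results have three limitations. First, we do not classify the non-classical problems of dimension below $250$; in particular we do not settle $U(1)$ with two frequencies. Second, being gap-free is a statement about the threshold, and we do not study the error of AMP above it. Third, computational hardness inside a gap remains a conjecture, supported by low-degree lower bounds for finite groups and $U(1)$ \cite{kbk,li}. None of our theorems assumes it.

The paper is organized as follows. Section~\ref{sec:intuition} describes the two mechanisms that create gaps, and Section~\ref{sec:results} gives the model and the results. In Section~\ref{sec:free} we reduce to a single group element and prove three tests for a gap. Section~\ref{sec:classical} treats the classical groups and some small examples. In Section~\ref{sec:index} we attach an integer index to a general problem, and in Section~\ref{sec:gaps} we show that it controls the threshold.

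\section{Intuition: rotations and block permutations}\label{sec:intuition}

This section is informal and is not used in the proofs.

\paragraph{A gap from skewness.} Near the origin, the free energy depends only on low moments of a random group element. A Haar-random element of $O(3)$ is symmetric under $g\mapsto-g$, so its third moments vanish. On $SO(3)$ the cubic polynomial $\det g$ equals $1$, and $\EE(\Tr g)^3=1$. In the notation of \cite{amp}, the Bethe free energy at $\lambda=1$ then behaves like $f(0)-\gamma^3/36$. So the origin is not a minimum, and there is a gap. The effect is small enough to be easily missed in a plot. On $SO(m)$ with $m\ge4$ the determinant enters only at order $m$, and we will see that it is too weak to matter at any scale.

\paragraph{A gap from guessing.} Let $G$ consist of the $2m\times2m$ orthogonal matrices that are block diagonal or block antidiagonal. Suppose that we knew which shape each $g_u$ has. We could then discard the half of each measurement that is pure noise, leaving two copies of $O(m)$ synchronization with $\lambda^2$ doubled. An inefficient estimator can search over the shapes. This costs $\log2$ in entropy per vertex, while the free energy to be gained is of order $m^2$. So we expect $\lambda_*^2\to\frac12$ as $m\to\infty$. We will show that every high-dimensional problem behaves like this one: after a cheap guess, either a product of classical groups remains or essentially nothing does.

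\section{Gaps over general compact groups}\label{sec:results}

\subsection{Representation theory preliminaries}

A \emph{frequency} $\rho$ of a compact group $G$ is a nontrivial irreducible unitary representation, identified with its complex conjugate. We write $d_\rho$ for its complex dimension. According to its type, $\rho$ takes values in the $m\times m$ unitary matrices over $\FF=\RR$, $\CC$ or $\HH$. We put $\beta=\dim_\RR\FF$ and $N_\rho=\beta m^2$, and define a group $S_\rho$ as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\FF$ & $d_\rho$ & $N_\rho$ & unitary group & $S_\rho$\\\hline
$\RR$ & $m$ & $d_\rho^2$ & $O(m)$ & $SO(m)$\\
$\CC$ & $m$ & $2d_\rho^2$ & $U(m)$ & $SU(m)$\\
$\HH$ & $2m$ & $d_\rho^2$ & $Sp(m)$ & $Sp(m)$
\end{tabular}
\end{center}
Let $X_\rho(g)=\sqrt{\beta m}\,\rho(g)\in\FF^{m\times m}=\RR^{N_\rho}$. In terms of the complex character $\chi_\rho$,
\begin{equation}\label{eq:kernel}
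\langle X_\rho(g),X_\rho(g')\rangle=N_\rho\,\tau_\rho(g^{-1}g'),\qquad \tau_\rho=\mathrm{Re}\,\chi_\rho/d_\rho .
\end{equation}

Fix a finite nonempty set $\cP$ of inequivalent frequencies. For $A\subseteq\cP$, let $N_A=\sum_{\rho\in A}N_\rho$ and let $G_A$ be the image of $G$ under $\bigoplus_{\rho\in A}\rho$. We may replace $G$ by $G_\cP$, so we assume that $G$ is a compact Lie group. We write $X=(X_\rho)_{\rho\in\cP}$ and $N=N_\cP$. If $g$ is Haar distributed, Schur orthogonality says that $X(g)$ has mean zero and identity covariance.

\subsection{Gaussian observation model}

Draw $g_1,\dots,g_n$ independently from Haar measure, and observe
$$Y_{uv}=\frac{\lambda}{\sqrt n}\,X(g_ug_v^{-1})+Z_{uv}\qquad(u<v),$$
where the $Z_{uv}$ are independent standard Gaussian vectors in $\RR^N$. This is the model of \cite{amp} with the noise rescaled and a common $\lambda$ on all frequencies. The pair $(G,\cP)$ is fixed as $n\to\infty$. The best achievable squared correlation with the truth, and the statistical threshold, are
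$$c_n(\lambda)=\frac1N\,\EE\big\|\EE[X(g_1g_2^{-1})\mid Y]\big\|^2,\qquad \lambda_*=\inf\{\lambda:\liminf_n c_n(\lambda)>0\}.$$
We will see that $c_n(\lambda)\to0$ for $\lambda<\lambda_*$, and that $\lambda_*\le1$. The problem is \emph{gap-free} if $\lambda_*=1$, and otherwise it \emph{has a gap}. Since noise can always be added, a gap-free problem is also impossible with unequal signal-to-noise ratios that are all below $1$. We regard the empty set of frequencies as gap-free.

\subsection{Main results}

\begin{theorem}[classification]\label{thm:class}
Let $G$ be any compact group, and let $B$ be the set of $\rho\in\cP$ with $d_\rho\ge250$. Then $(G,\cP)$ is gap-free if and only if $(G,\cP\setminus B)$ is gap-free and
$$G_B\supseteq\prod_{\rho\in B}S_\rho .$$
\end{theorem}

\begin{theorem}[size of the gap]\label{thm:formula}
There is an absolute constant $C$ with the following property. Every problem $(G,\cP)$ with $d=\min_{\rho}d_\rho\ge2$ has an index $k\in\{1,2,3,\dots,\infty\}$ such that
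$$\frac1k\le\lambda_*^2\le\frac1k+C\Big(\frac{\log d}{d^2}\Big)^{1/3}
\qquad\text{and}\qquad
\bigg|\,\frac1k-\min_{\emptyset\ne A\subseteq\cP}\frac{2\dim G_A}{N_A}\bigg|\le\frac9d .$$
\end{theorem}

The errors do not depend on the group or on the number of frequencies.

\begin{theorem}[classical groups]\label{thm:classical}
Take the standard representation as the only frequency. Then $O(m)$, $U(m)$ and $Sp(m)$ are gap-free for all $m\ge1$. For $m\ge2$, the groups $SO(m)$ and $SU(m)$ are gap-free if and only if $m\ne3$.
\end{theorem}

\subsection{Some common examples}

\paragraph{Wreath products.} For $O(m)^k\rtimes S_k$ acting on $\RR^{mk}$, Theorem~\ref{thm:formula} gives $\lambda_*^2\to1/k$ as $m\to\infty$. For finite groups, or for a fixed Lie group, it gives $\lambda_*\to0$ as $d\to\infty$. So the limiting values of $\lambda_*^2$ are exactly $1,\frac12,\frac13,\dots$ and $0$.

\paragraph{Multiple frequencies.} Take $G=U(m)$ with the frequencies $g\mapsto\det(g)^{j-1}g$ for $1\le j\le K$. For $m=1$ this is the usual multi-frequency phase model, where two frequencies are known not to lower the threshold to $1/\sqrt2$ \cite{contig}. As $m\to\infty$ we have $\lambda_*\to1/\sqrt K$. In the limit, $K$ different frequencies lower the statistical threshold exactly as much as $K$ independent copies of one.

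\section{Free energy}\label{sec:free}

\subsection{Reduction to a single group element}

Given $s=(s_\rho)\in[0,\infty)^\cP$, draw one Haar-random $g$ and observe $y_\rho=\sqrt{s_\rho}\,X_\rho(g)+z_\rho$ for $\rho\in\cP$, with standard Gaussian noise. Let $I(s)=I(g;y)$ be the mutual information. The relative entropy of $y$ with respect to pure noise is
$$\psi(s)=\frac12\sum_\rho N_\rho s_\rho-I(s).$$
Let $D_n(\lambda)$ be the relative entropy of the full observation $Y$ with respect to pure noise.

\begin{lemma}\label{lem:scalar}
For every $\lambda>0$,
$$\lim_{n\to\infty}\frac{D_n(\lambda)}n=\sup_{s}\Big[\psi(s)-\frac1{4\lambda^2}\sum_\rho N_\rho s_\rho^2\Big].$$
\end{lemma}

We deduce this from the matrix formula of \cite{ywf} in Appendix~\ref{app:scalar}. By the I-MMSE relation \cite{gsv}, the derivative of $D_n$ with respect to $\lambda^2$ is $(n-1)Nc_n/4$, and $c_n$ is nondecreasing in $\lambda$. So if the limit in the lemma is positive, then $\liminf c_n(\lambda)>0$. If it is zero, then $c_n(\lambda')\to0$ for all $\lambda'<\lambda$. Hence
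\begin{equation}\label{eq:threshold}
\lambda_*^2=\inf_{s\ne0}\frac{\sum_\rho N_\rho s_\rho^2}{4\psi(s)} .
\end{equation}
In particular, removing frequencies cannot decrease $\lambda_*$. Since $\lambda_*\le1$ (Lemma~\ref{lem:cubic}), the problem is gap-free if and only if
\begin{equation}\label{eq:criterion}
I(s)\ge\sum_\rho N_\rho\Big(\frac{s_\rho}2-\frac{s_\rho^2}4\Big)\qquad\text{for all }s.
\end{equation}

\subsection{Three tests}

In this subsection all $s_\rho$ equal one number $s$, and $X,X'$ are independent copies of $X(g)$.

\begin{lemma}[skewness]\label{lem:cubic}
We always have $\lambda_*\le1$. If $\EE\langle X,X'\rangle^3>2N$, there is a gap.
\end{lemma}

\begin{proof}
Let $1+u(z)=\EE_X\exp(\sqrt s\langle X,z\rangle-sN/2)$, with $z$ standard Gaussian, and let $\kappa=\EE\langle X,X'\rangle^3$. As $s\to0$,
$$\EE u=0,\qquad \EE u^2=\EE e^{s\langle X,X'\rangle}-1=\frac{Ns^2}2+\frac{\kappa s^3}6+O(s^4).$$
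Since $X$ is bounded, centered and isotropic, $u=\frac s2(\|z\|^2-N)+O(s^{3/2})$ in $L^3$. Thus $\EE u^3=Ns^3+O(s^{7/2})$. The function $(1+u)\log(1+u)$ has positive fourth derivative, so it is at least $u+u^2/2-u^3/6$. Therefore
$$\psi(s)=\EE(1+u)\log(1+u)\ge\frac{Ns^2}4+\frac{\kappa-2N}{12}s^3-O(s^{7/2}),$$
and both claims follow from \eqref{eq:threshold}.
\end{proof}

\begin{lemma}[near-Gaussian moments]\label{lem:poisson}
A problem with one frequency is gap-free if
\begin{equation}\label{eq:mgf}
\log\EE e^{\theta\langle X,X'\rangle}\le N\Big(\frac{\theta^2}2+\frac{\theta^3}6+\frac{\theta^4}{24}\Big)\qquad\text{for }0\le\theta\le\frac23 .
\end{equation}
\end{lemma}

\begin{proof}
Since $I$ is nondecreasing, it suffices to check \eqref{eq:criterion} for $s\le1$. Let $p$ be the density of $y$ and $\varphi$ that of $\mathcal N(0,(1+s)\mathrm{Id})$. By Jensen's inequality,
$$I(s)=\frac N2\log(1+s)-\int p\log\frac p\varphi\ge\frac N2\log(1+s)-\log\int\frac{p^2}\varphi .$$
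Put $\theta=s(1+s)/(1+2s)\in[0,\frac23]$. A Gaussian integral, using $\|X\|^2=N$, gives
$$\int\frac{p^2}\varphi=\Big(\frac{1+s}{\sqrt{1+2s}}\Big)^Ne^{-Ns^2/(1+2s)}\;\EE e^{\theta\langle X,X'\rangle}.$$
With $w=1+2s$, it follows that
$$I(s)-N\Big(\frac s2-\frac{s^2}4\Big)\ge Nb-\log\EE e^{\theta\langle X,X'\rangle},\qquad b=\frac12\log\frac{2w}{1+w}-\frac{w-1}{4w}+\frac{(w-1)^2}{16}.$$
We have $4\theta=w-1/w$. Setting $v=w+1/w\in[2,\frac{10}3]$, we compute
$$\frac{db}{d\theta}=\frac{(w-1)(w^3+w^2+2)}{2(w+1)(w^2+1)}=\theta+\frac{\theta^2}2+\frac{8\theta^3\,(2+\theta(4-v))}{v(v+2)^2}.$$
Since $v(v+2)^2<96$, the last term is at least $\theta^3/6$. As $b=0$ at $\theta=0$, we get $b\ge\theta^2/2+\theta^3/6+\theta^4/24$.
\end{proof}

\begin{lemma}[guessing]\label{lem:guess}
Suppose that there are $M$ linear subspaces of dimension $\nu$ such that each $X(g)$ is within squared distance $\eta$ of one of them. Then
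$$I(s)\le\log M+\frac\nu2\log\Big(1+\frac{sN}\nu\Big)+\frac{s\eta}2 .$$
\end{lemma}

\begin{proof}
Let $J$ be the label of a nearest subspace. Then $I(g;y)\le\log M+I(g;y\mid J)$. Given $J$, split $y$ into its components in the subspace and in the orthogonal complement. Their signal energies are at most $sN$ and $s\eta$. Apply the capacity bound for the Gaussian channel to each.
\end{proof}

\section{Classical groups and small examples}\label{sec:classical}

The trace of a random element of a classical group has nearly Gaussian moments \cite{ds}. For $SO(m)$ and $SU(m)$ the determinant adds a correction, and we need it to fit inside the cubic and quartic terms of \eqref{eq:mgf}. We prove this in Appendix~\ref{app:mgf}.

\begin{lemma}\label{lem:mgf}
Inequality \eqref{eq:mgf} holds for the standard representations of $O(m)$, $U(m)$ and $Sp(m)$ with $m\ge1$, and of $SO(m)$ and $SU(m)$ with $m\ge4$.
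\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Lemmas~\ref{lem:poisson} and~\ref{lem:mgf} give all the gap-free cases, because $SO(2)=U(1)$ and $SU(2)=Sp(1)$. Now let $\rho$ be a frequency of real or complex type with a nonzero invariant trilinear form, so that $\EE\chi_\rho^3\ge1$. Mixed moments of $\chi_\rho$ and $\overline{\chi_\rho}$ count invariants, so they are nonnegative. Hence \eqref{eq:kernel} gives $\EE\langle X,X'\rangle^3\ge d_\rho N_\rho$. By Lemma~\ref{lem:cubic}, there is a gap if $d_\rho\ge3$. For $SO(3)$ and $SU(3)$, the determinant is such a form.
\end{proof}

\paragraph{More problems with a gap.} By the Clebsch--Gordan rule, every frequency of $SO(3)$ has an invariant trilinear form. So \emph{every} synchronization problem over $SO(3)$ has a gap. The same argument applies to the adjoint representation of every compact simple Lie group, and to the standard representation of the symmetric group on at least four letters. For $U(1)$ with its first three frequencies, $\EE\langle X,X'\rangle^3=18>12=2N$, so there is a gap, as predicted in \cite{amp}.

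\paragraph{More problems without a gap.} For $\ZZ/L$ with its first frequency, $L\ge3$ and $0\le\theta\le1$,
$$\EE e^{\theta\langle X,X'\rangle}=\sum_{a\equiv b\ (\mathrm{mod}\ L)}\frac{\theta^{a+b}}{a!\,b!}\le e^{\theta^2}\Big(1+2\sum_{j\ge1}\frac{\theta^{3j}}{(3j)!}\Big)\le e^{\theta^2+\theta^3/3}.$$
So these problems are gap-free, again as predicted. For the binary tetrahedral group in $SU(2)$, the character is symmetrically distributed, with moments $\EE\chi^{2j}=(4^j+8)/12\le(2j-1)!!$ for $j\ge1$. So \eqref{eq:mgf} holds for this finite group too, and some lower bound on the dimension is necessary in Theorem~\ref{thm:class}.

\section{The index of a synchronization problem}\label{sec:index}

Let $\fs$ be the semisimple part of the Lie algebra of $G$. Conjugation by $G$ permutes its simple ideals. Call a frequency \emph{thin} if $\dim\rho(\fs)\le\frac72d_\rho$, and \emph{thick} otherwise.

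\subsection{Thick frequencies}

We use the following consequence of the tables of low-dimensional representations \cite{ave}. Suppose that a compact simple Lie algebra of dimension greater than $\frac72e$ has a nontrivial irreducible complex representation of dimension $e$. Then this is the standard representation, or its dual, of one of
\begin{equation}\label{eq:list}
SO(a)\ \ (a\ge9),\qquad SU(a)\ \ (a\ge4),\qquad Sp(a)\ \ (a\ge4).
\end{equation}
The Lie algebras of these groups have no nontrivial representation of smaller dimension. Their outer automorphism groups have order at most $2$, and every automorphism preserves the standard representation up to duality. For a group $K$ in this list we write $\KK^a$ for its standard representation, and $d_K,N_K,\tau_K,X_K,I_K$ for the associated quantities.

\begin{lemma}\label{lem:structure}
Let $\rho$ be thick. There is a $G$-orbit $\mathfrak a_1,\dots,\mathfrak a_r$ of simple ideals of $\fs$, each isomorphic to the Lie algebra of a group $K$ in \eqref{eq:list}, with the following properties.
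\begin{enumerate}
\item[(a)] As a real representation of $\mathfrak a_1\oplus\dots\oplus\mathfrak a_r$, the space $\FF^m$ is a sum of equally many copies of the $r$ standard representations $\KK^a$.
\item[(b)] Every other simple ideal acting nontrivially in $\rho$ has a nontrivial representation of dimension less than $d_K$. The dimensions of these ideals sum to at most $d_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Clifford theory, $G$ transitively permutes the $\fs$-isotypic components $V_1,\dots,V_p$ of $\CC^{d_\rho}$. Write $V_1$ as a multiple of $W_1\otimes\dots\otimes W_\ell$, where the $W_j$ are nontrivial irreducible representations of distinct simple ideals $\fs_j$, of dimensions $e_1\ge\dots\ge e_\ell\ge2$. Put $\mu=\dim V_1/e_1$, so that $d_\rho=pe_1\mu$. Then
$$\dim\rho(\fs)\le p\sum_j\dim\fs_j,\qquad \sum_{j\ge2}\dim\fs_j\le\sum_{j\ge2}e_j^2\le e_1\mu,$$
and the last sum is empty if $\mu=1$.

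If $e_1\le\mu$, these bounds give $\dim\rho(\fs)\le2d_\rho$. If $\dim\fs_1\le\frac72e_1$, they give $\dim\rho(\fs)\le\frac72d_\rho$, as one sees by treating $\mu=1$ and $\mu\ge2$ separately. Since $\rho$ is thick, we conclude that $e_1>\mu$ and that $W_1$ is the standard or dual representation of a group $K$ in \eqref{eq:list}.

Take the orbit of $\fs_1$. For $j\ge2$ we have $e_j\le\mu<d_K$, so $\fs_j$ is not in this orbit. Thus exactly one ideal of the orbit acts nontrivially on each $V_i$, and it acts by standard or dual representations. By transitivity, the $r$ ideals act nontrivially on subspaces of equal dimension. A representation and its dual are isomorphic over $\RR$, so (a) follows. Part (b) follows from the displayed bounds.
\end{proof}

By (b), the orbit is unique. Let $H$ be the connected normal subgroup of $G$ that it generates. We say that two thick frequencies are in the same \emph{class} if they have the same $H$. For a thick frequency $\rho$, and for a subset $A$ of a class, define
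$$k_\rho=\frac{N_\rho}{rN_K},\qquad k_A=\sum_{\rho\in A}k_\rho .$$
The \emph{index} $k$ of $(G,\cP)$ is $\infty$ if some frequency is thin. Otherwise it is the maximum of $k_A$ over all classes $A$.

Let $q_\rho$ be the dimension of the algebra of $\RR$-linear maps of $\FF^m$ that commute with $\rho(H)$.

\begin{lemma}\label{lem:integer}
The number $k_\rho$ is a positive integer, $q_\rho=\beta k_\rho$, and $r\le q_\rho\le2d_\rho$. If $k_\rho=1$, then $\rho(H)=S_\rho$.
\end{lemma}

\begin{proof}
Let $c$ be the number of copies in Lemma~\ref{lem:structure}(a), and let $\beta'=\dim_\RR\KK$. Then $\beta m=rc\beta'a$ and $q_\rho=rc^2\beta'\ge r$. Hence $k_\rho=\beta m^2/(r\beta'a^2)=q_\rho/\beta$. The commuting algebra contains the scalars $\FF$, so it is a vector space over $\FF$, and $\beta$ divides $q_\rho$. If $k_\rho=1$, this algebra is $\FF$ itself. Then $r=c=1$, $\KK=\FF$ and $a=m$, so $\rho(H)=S_\rho$. Finally, (b) gives $rN_K\ge\dim H>\frac52d_\rho$, while $\beta N_\rho\le4d_\rho^2$. Thus $q_\rho\le2d_\rho$.
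\end{proof}

Lift $h\in H$ to the simply connected cover of $H$, and let $h_1,\dots,h_r$ be the images in $K$ of its components. Part (a) says that $\tau_\rho(h)=\frac1r\sum_i\tau_K(h_i)$. By \eqref{eq:kernel},
\begin{equation}\label{eq:gram}
\langle X_\rho(h),X_\rho(h')\rangle=k_\rho\sum_{i=1}^r\langle X_K(h_i),X_K(h_i')\rangle\qquad(h,h'\in H).
\end{equation}
So on $H$, the frequency $\rho$ is isometric to $r$ independent copies of the standard representation of $K$, with energy multiplied by $k_\rho$. We next show that the rest of $G$ is cheap to guess. Write $I_A(s)$ for the mutual information when $s_\rho=s$ on $A$ and $s_\rho=0$ elsewhere.

\begin{proposition}\label{prop:thick}
If $A$ is a nonempty subset of a class and $0\le s\le1$, then
$$I_A(s)\le\frac{N_A}{2k_A}\log(1+k_As)+2\sum_{\rho\in A}q_\rho\log(6d_\rho).$$
\end{proposition}

\begin{proof}
Let $Z$ be the centralizer of $H$ in $G$. The subgroup $ZH$ is the kernel of the map from $G$ to the outer automorphism group of the Lie algebra of $H$. So it has index at most $2^rr!$, and we can write each $g\in G$ as $fzh$, with $f$ one of at most $2^rr!$ coset representatives, $z\in Z$ and $h\in H$.

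In operator norm, $\rho(Z)$ lies in the unit ball of a space of dimension $q_\rho$. It therefore contains a $(1/d_\rho)$-net of size at most $(3d_\rho)^{q_\rho}$. Replacing $\rho(z)$ by a nearest net point $z_\rho$ moves $X_\rho(g)$ by squared distance at most $N_\rho/d_\rho^2\le2$. For fixed $f$ and $(z_\rho)$, the vectors $(\rho(f)z_\rho X_\rho(h))_{\rho\in A}$ with $h\in H$ span a space of dimension $rN_K=N_A/k_A$, by \eqref{eq:gram}.

Apply Lemma~\ref{lem:guess} to the frequencies in $A$, with $\eta=2|A|$. By Lemma~\ref{lem:integer}, $\log(2^rr!)\le q_\rho\log(4d_\rho)$ for any $\rho\in A$. Hence
$$\log M+\frac{s\eta}2\le\sum_{\rho\in A}q_\rho\big(\log(4d_\rho)+\log(3d_\rho)+1\big)\le2\sum_{\rho\in A}q_\rho\log(6d_\rho).\qedhere$$
\end{proof}

\subsection{Thin frequencies}

For a thin frequency the whole group element is cheap to guess. We use two facts. Every compact Lie group has a finite subgroup that meets each connected component \cite{hm}. For $d\ge71$, every finite subgroup of $U(d)$ has an abelian normal subgroup of index at most $(d+1)!$. The latter is Collins's form of Jordan's theorem \cite{collins}, which relies on the classification of finite simple groups.

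\begin{proposition}\label{prop:thin}
If $\rho$ is thin and $d=d_\rho\ge71$, then for all $s,\delta>0$,
$$I_{\{\rho\}}(s)\le d\Big[\log(d+1)+2\log\Big\lceil\frac{2\pi}\delta\Big\rceil+\frac72\log\Big(1+\frac{4\pi d}\delta\Big)\Big]+\frac12\log(1+sN_\rho)+\frac92s\delta^2N_\rho .$$
\end{proposition}

\begin{proof}
By these two facts, each element of $\rho(G)\subseteq U(d)$ is a product of four factors: one of at most $(d+1)!\le(d+1)^d$ coset representatives, an element of a fixed finite abelian group, an element of the central torus of the identity component, and an element of $\exp\rho(\fs)$. We build $\delta$-nets in operator norm for the last three.

An abelian subgroup of $U(d)$ lies in a maximal torus. Cutting this torus into cubes shows that the subgroup contains a $\delta$-net of size at most $\lceil2\pi/\delta\rceil^d$.

Each element of $\exp\rho(\fs)$ equals $\exp\rho(\xi)$ for some $\xi$ in a Cartan subalgebra, with every root of modulus at most $2\pi$ at $\xi$; it suffices to take $\xi$ in a fundamental alcove. The weights of an irreducible constituent are connected by steps along roots, and they sum to zero when counted with multiplicity. Hence $\|\rho(\xi)\|\le2\pi d$. The ball of this radius in $\rho(\fs)$ has a $\delta$-net of size at most $(1+4\pi d/\delta)^{7d/2}$, and $\exp$ is $1$-Lipschitz on skew-Hermitian matrices.

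Multiplying the nets gives a $3\delta$-net of $\rho(G)$. Apply Lemma~\ref{lem:guess} to the lines through its points, with $\nu=1$ and $\eta=9\delta^2N_\rho$.
\end{proof}

\section{Statistical-to-computational gaps}\label{sec:gaps}

\subsection{Proof of Theorem~\ref{thm:formula}}

\paragraph{The lower bound on $\lambda_*$.} We may assume that all frequencies are thick. Number the classes $A_1,\dots,A_c$ so that $d_K$ is nondecreasing, and give their associated objects the same subscripts. By Lemma~\ref{lem:structure}(b), $H_j$ acts trivially in the frequencies of $A_i$ whenever $j>i$.

Generate a Haar-random element as $g=g_0h^{(1)}\cdots h^{(c)}$, where $g_0\in G$ and the $h^{(i)}\in H_i$ are independent and Haar distributed. By the chain rule,
$$I(s)\ge\sum_iI\big(h^{(i)};(y_\rho)_{\rho\in A_i}\,\big|\,g_0,h^{(1)},\dots,h^{(i-1)}\big).$$
In the $i$th term, $X_\rho(g)$ is a known isometry applied to $X_\rho(h^{(i)})$. The information in a Gaussian channel depends only on the inner products of its signals. So by \eqref{eq:gram} this term equals $r_iI_{K_i}(u_i)$, where $u_i=\sum_{\rho\in A_i}k_\rho s_\rho$.

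Theorem~\ref{thm:classical} and \eqref{eq:criterion} give $I_{K_i}(u)\ge N_{K_i}(u/2-u^2/4)$. Since $\sum_\rho N_\rho s_\rho=\sum_ir_iN_{K_i}u_i$, the Cauchy--Schwarz inequality yields
$$\psi(s)\le\frac14\sum_ir_iN_{K_i}u_i^2\le\frac14\sum_ik_{A_i}\sum_{\rho\in A_i}N_\rho s_\rho^2\le\frac k4\sum_\rho N_\rho s_\rho^2 .$$
By \eqref{eq:threshold}, $\lambda_*^2\ge1/k$.

\paragraph{The upper bound on $\lambda_*$.} Since $\lambda_*\le1$, we may assume that $d$ exceeds any given absolute constant. Note that an error of $O(\log d/d)$ is smaller than the one claimed.

Suppose first that some $\rho$ is thin. Proposition~\ref{prop:thin} with $\delta=1/d_\rho$ gives $I_{\{\rho\}}(s)\le\varepsilon N_\rho$ for $s\le1$, where $\varepsilon=O(\log d/d)$. Taking $s=4\varepsilon$ in \eqref{eq:threshold} gives $\lambda_*^2\le4\varepsilon$.

Otherwise, let $A$ be a class with $k_A=k$. Since $q_\rho\le\min(4k,2d_\rho)$, the last term in Proposition~\ref{prop:thick} is at most $\varepsilon N_A$, where $\varepsilon=C_0\min(k,d)\log d/d^2$ and $C_0$ is absolute. By \eqref{eq:threshold},
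$$\lambda_*^2\le\frac{s^2}{2s-\frac2k\log(1+ks)-4\varepsilon}$$
whenever $s\le1$ and the denominator is positive. If $k\varepsilon\le10^{-3}$, take $s=u/k$ with $u=(k\varepsilon)^{1/3}$. From $2u-2\log(1+u)\ge u^2-\frac23u^3$ we get
$$\lambda_*^2\le\frac1{k(1-5u)}\le\frac1k+\frac{10u}k\le\frac1k+10\Big(\frac{C_0\log d}{d^2}\Big)^{1/3}.$$
If $k\varepsilon>10^{-3}$, take $s=10^4\varepsilon$. Then $ks\ge10$, so the denominator is at least $s$. Hence $\lambda_*^2\le s=O(\log d/d)$.

\paragraph{Counting parameters.} The center of the Lie algebra of $G$ has image of dimension at most $d_\rho$ under $\rho$. So a thin frequency has $2\dim G_{\{\rho\}}/N_\rho\le9/d$, which settles the case $k=\infty$.

Now let all frequencies be thick. The dimension formulas for the classical groups give $|2\dim H-rN_K|\le2d_\rho$ for each $\rho$ in the class of $H$. If $A$ is a class with $k_A=k$, then $N_A=krN_K$, and Lemma~\ref{lem:structure}(b) gives $\dim G_A\le\dim H+2\sum_{\rho\in A}d_\rho$. Thus $2\dim G_A/N_A\le1/k+6/d$. For an arbitrary nonempty $A$, summing over the classes that meet $A$ gives $\dim G_A\ge\sum_i\dim H_i$ and $N_A\le k\sum_ir_iN_{K_i}$. Thus $2\dim G_A/N_A\ge1/k-2/d$. \qed

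\subsection{Proof of Theorem~\ref{thm:class}}

\paragraph{Sufficiency.} Suppose that $G_B\supseteq\prod_{\rho\in B}S_\rho$. The Lie algebras of the factors lift to simple ideals of $\fs$, which generate a connected subgroup $H$ mapping onto $\prod_{\rho\in B}S_\rho$. These ideals have no nontrivial representation of dimension below $250$, so $H$ acts trivially in the frequencies outside $B$. Write $g=g_0h$ with $g_0\in G$ and $h\in H$ independent and Haar distributed. By the chain rule,
$$I(s)\ge I\big(g_0;(y_\rho)_{\rho\notin B}\big)+\sum_{\rho\in B}I_{S_\rho}(s_\rho).$$
The first term is the mutual information of the problem $(G,\cP\setminus B)$. If that problem is gap-free, then \eqref{eq:criterion} for $(G,\cP)$ follows from Theorem~\ref{thm:classical}.

\paragraph{Necessity.} Suppose that $(G,\cP)$ is gap-free. Then so is every subset of the frequencies, including $\cP\setminus B$. Let $\rho\in B$ and write $d=d_\rho\ge250$. We rule out four cases by contradicting \eqref{eq:criterion}. Each numerical inequality below holds at $d=250$ and only improves as $d$ grows.
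\begin{enumerate}
\item \emph{$\rho$ is thin.} Use Proposition~\ref{prop:thin} with $s=1$ and $\delta=1/20$. The bracket is at most $\log(d+1)+2\log126+\frac72\log(252d)<0.22d$. The two remaining terms add up to less than $0.02N_\rho$. So $I_{\{\rho\}}(1)<N_\rho/4$.
\item \emph{$k_\rho\ge13$.} Since $\log(1+ks)/k$ decreases in $k$, Proposition~\ref{prop:thick} gives
$$I_{\{\rho\}}(1)\le\frac{\log14}{26}N_\rho+4d\log(6d)<0.102N_\rho+0.118d^2<\frac{N_\rho}4 .$$
\item \emph{$2\le k_\rho\le12$.} Take $A=\{\rho\}$. Then $q_\rho\le48$, and Proposition~\ref{prop:thick} gives
$$I_A(\tfrac12)\le\frac{\log2}4N_A+96\log(6d)<0.174N_A+0.012d^2<\frac3{16}N_A .$$
\item \emph{Two frequencies $\rho,\rho'\in B$ with $k_\rho=k_{\rho'}=1$ lie in the same class.} Both have dimension $d_K$. For $A=\{\rho,\rho'\}$ we have $k_A=2$ and $q_\rho+q_{\rho'}\le8$, so the bound of case 3 applies.
\end{enumerate}
Hence every $\rho\in B$ is thick with $k_\rho=1$, and the associated subgroups $H_\rho$ are distinct. By Lemma~\ref{lem:integer}, $\rho(H_\rho)=S_\rho$. For $\rho'\ne\rho$ in $B$, the group $\rho(H_{\rho'})$ commutes with $\rho(H_\rho)$, so it lies in an algebra of dimension $q_\rho\le4$. The Lie algebra of $H_{\rho'}$ is simple and has larger dimension, so $\rho(H_{\rho'})$ is trivial. Therefore $G_B\supseteq\prod_{\rho\in B}S_\rho$. \qed

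\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

\paragraph{The matrix formula.} Let $R_\rho(g)$ be $\rho(g)$ written as a real orthogonal matrix of size $\beta m$; this representation is irreducible over $\RR$. Put $w_\rho=m\lambda^2$. Our model is equivalent to observing $\sqrt{w_\rho/n}\,R_\rho(g_ug_v^{-1})$ with standard Gaussian noise on every entry, since the noise orthogonal to the span of $R_\rho(G)$ is irrelevant.

Let $\mathcal C$ be the cone of tuples $q=(q_\rho)$ of real positive semidefinite matrices of these sizes, with inner product $\sum_\rho w_\rho\Tr(q_\rho q_\rho')$. Let $F(q)$ be the relative entropy, with respect to pure noise, of
$$y=\big(\sqrt{w_\rho}\,R_\rho(g)q_\rho^{1/2}+z_\rho\big)_\rho .$$
Since $D_n=(n-1)\lambda^2N/4-I(g_1,\dots,g_n;Y)$, Theorem 3.1(a) of \cite{ywf} states that
$$\lim_{n\to\infty}\frac{D_n}n=\sup_{q\in\mathcal C}\Psi(q),\qquad\Psi(q)=F(q)-\frac14\|q\|^2 .$$
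At $q_\rho=(s_\rho/\lambda^2)\mathrm{Id}$, the value of $\Psi$ is the bracket in Lemma~\ref{lem:scalar}. So we must show that scalar tuples achieve the same supremum.

The mutual information of a linear Gaussian channel is concave in the signal-to-noise matrix, with gradient equal to half the MMSE matrix \cite{rpd}. So $F$ is convex and $\nabla F=\frac12T$, where
$$T(q)_\rho=\EE\big[\hat R_\rho^\top\hat R_\rho\big],\qquad\hat R_\rho=\EE[R_\rho(g)\mid y].$$
The map $T$ is continuous on $\mathcal C$, and $0\preceq T\preceq\mathrm{Id}$. It preserves the semidefinite order, because a smaller $q$ gives a degraded observation. It commutes with conjugation by $G$, so by Schur's lemma it maps scalar tuples to scalar tuples.

\paragraph{Coupling along an interval.} For $H^1$ paths $Q:[-L,L]\to\mathcal C$ with $Q(\pm L)=0$, define
$$\mathcal W(Q)=\int_{-L}^L\Big(\Psi(Q)-\frac14\|Q'\|^2\Big).$$
Since $\Psi$ is continuous and bounded above, a maximizer $Q_*$ exists by weak compactness in $H^1$. Paths that are constant on $[-L+1,L-1]$ show that
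\begin{equation}\label{eq:plateau}
\liminf_{L\to\infty}\frac{\mathcal W(Q_*)}{2L}\ge\sup_{\mathcal C}\Psi .
\end{equation}

Let $\mathcal TQ$ be the solution $P$ of $-P''+P=T(Q)$ with $P(\pm L)=0$. The Green's function of this problem is nonnegative. So $\mathcal T$ preserves order, and $0\preceq\mathcal TQ\preceq\mathrm{Id}$. By convexity of $F$,
$$\mathcal W(P)\ge\int_{-L}^L\Big(F(Q_*)+\frac12\langle T(Q_*),P-Q_*\rangle-\frac14\|P\|^2-\frac14\|P'\|^2\Big),$$
with equality at $P=Q_*$. The right side is maximized only at $P=\mathcal TQ_*$. Hence $\mathcal TQ_*=Q_*$.

Now iterate $\mathcal T$ starting from the constant path $\mathrm{Id}$. The iterates decrease to a fixed point $\bar Q\succeq Q_*$. Each iterate is scalar and even, so $\bar Q$ is scalar and $\bar Q'(0)=0$.

Every fixed point satisfies $Q''=-2\nabla\Psi(Q)$, so $\Psi(Q)+\frac14\|Q'\|^2$ is constant along it. Evaluating at $L$ shows that the constant is $\frac14\|Q'(L)\|^2$. Both $\bar Q$ and $Q_*$ vanish at $L$, so $-\bar Q'(L)\succeq-Q_*'(L)\succeq0$. Therefore
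$$\Psi(\bar Q(0))=\frac14\|\bar Q'(L)\|^2\ge\frac14\|Q_*'(L)\|^2\ge\frac{\mathcal W(Q_*)}{2L}.$$
As $\bar Q(0)$ is a scalar tuple, \eqref{eq:plateau} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Let $\chi$ be the complex character of the standard representation. For a partition $\alpha$, let $s_\alpha$ be its Schur function and $\hk_\alpha$ its product of hook lengths. We use the following standard facts \cite[Chapters I and VII]{mac}. First,
$$e^{t\chi}=\sum_\alpha\frac{t^{|\alpha|}s_\alpha}{\hk_\alpha},\qquad\sum_{|\alpha|=j}\frac1{\hk_{2\alpha}}=\frac1{2^jj!},\qquad\sum_{|\alpha|=j}\frac1{\hk_\alpha^2}=\frac1{j!}.$$
In the first sum only partitions with at most $\chi(1)$ rows contribute. For such partitions, the Haar integrals below equal $1$ in the stated cases and $0$ otherwise.
\begin{itemize}
\item $\EE s_\alpha$: on $O(m)$, when all rows are even; on $Sp(m)$, when all columns are even; on $SO(m)$, when all $m$ rows have the same parity.
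\item $\EE s_\alpha\overline{s_{\alpha'}}$: on $U(m)$, when $\alpha=\alpha'$; on $SU(m)$, when $\alpha-\alpha'$ is a multiple of $1^m$.
\end{itemize}
It follows that $\EE e^{t\chi}\le e^{t^2/2}$ on $O(m)$ and $Sp(m)$, and that $\EE e^{t(\chi+\bar\chi)}\le e^{t^2}$ on $U(m)$. So for these groups the left side of \eqref{eq:mgf} is at most $N\theta^2/2$.

For the remaining groups we need two elementary bounds. Adding a column of height $m$ gives
\begin{equation}\label{eq:hook}
\frac{\hk_{\alpha+1^m}}{\hk_\alpha}=\prod_{i=1}^m(\alpha_i+m-i+1)\ge m!\Big(1+\frac{|\alpha|}m\Big),
\end{equation}
and this ratio is at least $(m+1)!$ if $\alpha$ already has $m$ nonzero rows. Also,
\begin{equation}\label{eq:small}
6m\,t^{m-3}\le(m-1)!\,(3+t^2)\qquad\text{if }m\ge5\text{ and }0\le t^3\le6m.
\end{equation}
For $m=5$ this says $t^2\le12$, which holds. For $m\ge6$, pairing factors gives
$$\frac{(m-1)!}{6m}=\frac{m-1}m\prod_{j=4}^{m-2}j\ge\Big(\frac53\sqrt{m-2}\Big)^{m-5}\ge t^{m-5},$$
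where the last step uses $(\frac53\sqrt{m-2})^3\ge\frac{250}{27}(m-2)\ge6m$. From now on $t=m\theta\in[0,2m/3]$.

\paragraph{The group $SO(m)$.} We must show that $\EE e^{t\chi}\le e^{t^2/2+E}$, where $E=\frac{t^3}{6m}+\frac{t^4}{24m^2}$. The partitions with $m$ odd rows have the form $2\alpha+1^m$. So \eqref{eq:hook} gives
$$\EE e^{t\chi}\le e^{t^2/2}(1+y),\qquad y=e^{-t^2/2}\,\frac{t^m}{m!}\sum_{j\ge0}\frac{(t^2/2)^j}{j!\,(1+2j/m)} .$$
We have $y(0)=0$ and $y'+ty=t^{m-1}/(m-1)!$. Hence $y\le z$ for any function $z$ with $z(0)=0$ and $z'+tz\ge t^{m-1}/(m-1)!$.

Let $m\ge5$. On the range $t^3\le6m$, the function $z=t^3/(6m)$ qualifies by \eqref{eq:small}, so $y\le E$. If $t^3\ge6m$, then $E\ge1$, and it suffices that $\EE_{SO(m)}e^{t\chi}\le2\,\EE_{O(m)}e^{t\chi}\le2e^{t^2/2}$.

For $m=4$, take $z=e^E-1$. Then
$$z'+tz\ge\Big(1+\frac{t^3}{24}\Big)\Big(\frac{t^2}8+\frac{t^3}{96}\Big)+\frac{t^4}{24}\ge\frac{t^3}6+\frac{t^2}{24}\Big(3-\frac{15}4t+t^2+\frac{t^3}8\Big).$$
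Since $t^3\ge\frac{27}4(t-1)$, the last bracket is at least $t^2-\frac{93}{32}t+\frac{69}{32}$, which has negative discriminant. So $1+y\le e^E$.

\paragraph{The group $SU(m)$.} Let $M(t)=\EE e^{t(\chi+\bar\chi)}$. We must show that $M(t)\le e^{t^2+E}$, where now $E=x+\frac{t^4}{12m^2}$ and $x=\frac{t^3}{3m}$. Put $\zeta=t^m/(m+1)!$. We sum over pairs of partitions that differ by full columns, using \eqref{eq:hook} for the first extra column and the bound $(m+1)!$ for each later one. If $\zeta<1$, this gives
$$M(t)\le e^{t^2}\Big(1+\frac{2y}{1-\zeta}\Big),\qquad y=e^{-t^2}\,\frac{t^m}{m!}\sum_{j\ge0}\frac{t^{2j}}{j!\,(1+j/m)} .$$
Here $(t^me^{t^2}y)'=2t^{2m-1}e^{t^2}/(m-1)!$. So $y\le ct^3$ on any interval $[0,t_0]$ on which
\begin{equation}\label{eq:super}
c\,(m+3+2t^2)\ge\frac{2t^{m-3}}{(m-1)!}.
\end{equation}

\emph{Case $m\ge5$, $x\le2$.} By \eqref{eq:small} we may take $c=1/(6m)$, so $2y\le x$. Using \eqref{eq:small} again, with $t^2\le(6m)^{2/3}\le2m$, we get
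$$\zeta\le\frac{x(3+t^2)}{2m(m+1)}\le\frac x4 .$$
Hence $1+2y/(1-\zeta)\le1+x+x^2/2\le e^E$.

\emph{Case $m\ge5$, $x\ge2$.} A Haar element of $U(m)$ has the form $e^{i\phi}g$, with $g$ Haar in $SU(m)$ and $\phi$ uniform on $[-\pi/m,\pi/m]$. For fixed $\phi$, the symmetry $g\mapsto\bar g$ gives $\EE\exp(2u\,\mathrm{Re}(e^{i\phi}\chi(g)))\ge M(u\cos\phi)$. Take $u=t/\cos(1/m)$ and keep only the event $|\phi|\le1/m$, which has probability $1/\pi$. Since $M$ is nondecreasing on $[0,\infty)$, the bound for $U(m)$ gives $M(t)\le\pi e^{u^2}$. Therefore
$$\log M(t)-t^2\le\log\pi+\frac49m^2\tan^2(1/m)<2\le E .$$

\emph{Case $m=4$.} Here $t\le\frac83$ and $x=t^3/12$. We have $y\le t^4/24$ from its definition, and \eqref{eq:super} holds with $c=1/(6\sqrt{14})$. So $2y\le x\min(t,1.07)$. Since $\zeta=t^4/120\le0.4215$, we have $1/(1-\zeta)\le1+1.73\zeta$. Thus
$$\frac{2y}{1-\zeta}\le x\Big(\min(t,1.07)+\frac{t^4}{64}\Big),\qquad\text{while}\qquad e^E-1\ge x\Big(1+\frac t{16}+\frac{t^3}{24}\Big).$$
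We have $t^4/64\le t^3/24$ throughout, and $\min(t,1.07)\le1+t/16$ outside the interval $[1,1.12]$. On that interval the second inequality fails by less than $0.01$, and the first holds with more than $0.02$ to spare. So $1+2y/(1-\zeta)\le e^E$. \qed

\end{document}
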